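# Sharp error bounds for the post processing step of feasible rounding in mixed-integer linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible rounding approach of Neumann, Stein and Sudermann-Merx ends with a post processing step. This step rounds the points of the segment that joins an optimal point of the relaxation to an optimal point over the inner parallel set. We determine how much it is guaranteed to gain.

For mixed-integer linear problems with $p$ constraints and bounded integer variables, the best feasible rounding on a segment between optimal vertices improves the error bound of the approach by a factor $O((p\sigma)^{1/3})$. Here $\sigma$ is the largest share that integer variables with the same range have in the $\ell_1$-norm of the integer part of a constraint or of the objective function.

The cube root is optimal. Consider bounded knapsack problems with $m$ items, pairwise distinct bounds, coefficients in $[1,2]$, and unique optimal points of both linear problems. The best rounding has error at most $3$ for $p=1$. Its worst-case error is $\Theta(m^{1/2})$ for $p=2$ and $\Theta(p^{1/3}m^{2/3})$ for $3\le p\le m$. If the search stops at the first feasible rounding, the worst-case error for $p\ge3$ is $\Theta(m)$, as without post processing.

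**Keywords** Rounding · inner parallel set · line search · knapsack problem · worst-case analysis · sawtooth function

**Mathematics Subject Classification** 90C11 · 90C10 · 90C59 · 42A05

## 1 Introduction

This article analyzes a line search for good feasible points of problems of the form

$$
MILP:\quad \max_{(x,y)\in\mathbb R^n\times\mathbb Z^m} c^Tx+d^Ty\quad\text{s.t.}\quad Ax+By\le b,\ \ x\in X,\ \ 0\le y\le u .
$$

Here $X$ is a polyhedron, $u$ has positive integer entries, and $B$ has rows $\beta_1^T,\dots,\beta_p^T$ with $p\ge1$. The case $n=0$ is allowed. Other mesh sizes for $y$ reduce to this form by scaling [11, Rem. 1.2]. We write $v$ for the optimal value. The *error* of a feasible point is $v$ minus its objective value.

A *rounding* of $(x,y)$ keeps $x$ and replaces each $y_j$ by a nearest integer, with ties broken arbitrarily. Put $r_i:=\|\beta_i\|_1/2$. Then all roundings of points in the inner parallel set

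$$
T:=\{(x,y)\in X\times\mathbb R^m\mid Ax+By\le b-r,\ 0\le y\le u\}
$$

are feasible. The method FRA-ROR of Neumann, Stein and Sudermann-Merx [11] optimizes over $T$ and rounds the result.

We assume throughout that the continuous relaxation has an optimal vertex $(\hat x,\hat y)$ with value $\hat v$, and that the problem over $T$ has an optimal vertex $(\tilde x,\tilde y)$ with value $\tilde v$. The post processing step [11, Sec. 4] inspects the roundings of

$$
(x(t),y(t)):=(1-t)(\hat x,\hat y)+t(\tilde x,\tilde y),\qquad t\in[0,1].
$$

We put $\eta:=\tilde y-\hat y$ and note that

$$
Ax(t)+By(t)\le b-tr. \tag{1.1}
$$

Every feasible rounding on the segment, including the output of FRA-ROR, has error at most

$$
E:=\hat v-\tilde v+\tfrac12\|d\|_1 .
$$

By [11, Lem. 3.2], $E$ does not exceed the a-priori bound of [11, Ex. 3.8]. In the knapsack experiments of [11], post processing reduces the error by several orders of magnitude, but no improved bound is proved there. We give such a bound and show that it is sharp on the following class.

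**Example 1.1** For integers $1\le U\le m$ let $\mathcal K(m,U,p)$ consist of the bounded knapsack problems

$$
\max_{y\in\mathbb Z^m}d^Ty\quad\text{s.t.}\quad By\le b,\quad 0\le y\le u
$$

with three properties:

- All entries of $d$ and $B$ lie in $[1,2]$.
- No value occurs more than $m/U$ times among $u_1,\dots,u_m$.
- The optimal points $\hat y$ and $\tilde y$ exist and are unique.

The second property mirrors the experiments in [11], where $p=1$ and the bounds are drawn uniformly from $\{1,\dots,U\}$. The choice $U=m$ means that the bounds are pairwise distinct.

Here $m/2\le r_i\le m$. Removing a total amount $\min\{m,\|\hat y\|_1\}$ from $\hat y$ gives a point of $T$, so

$$
\hat v-\tilde v\le 2m,\qquad E\le3m. \tag{1.2}
$$

Table 1.1 lists our results for this class.

**Table 1.1** Worst-case error on $\mathcal K(m,U,p)$ when $U$ exceeds an absolute constant

| Selected point | Constraints | Error |
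|---|---|---|
| best feasible rounding | $p=1$ | at most $3$ |
| best feasible rounding | $p=2$ | $\Theta(m/\sqrt U)$ |
| best feasible rounding | $p\ge3$ | $\Theta(m\min\{1,(p/U)^{1/3}\})$ |
| first feasible rounding | $p\ge3$ | $\Theta(m)$ |

**Remark 1.2** The lower bounds concern the method. In our examples, rounding $\hat y$ down gives an error below $2$. The general upper bound in Section 2 allows coefficients of both signs, for which rounding down may be infeasible.

Rounding along a segment from the relaxed optimum into the interior goes back to Hillier [7], who also tightens constraints by half of a sum of absolute coefficients. His search was tested in [8] and extended to piecewise linear paths in [5]. Related searches appear in the feasibility pump [1,3], and error bounds for roundings of points in the inner parallel set are developed further in [12,13]. We know of no earlier determination of the worst-case gain of the line search.

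Our analysis leads to sums of dilated sawtooth functions. Their mean square over a full period is the subject of Gál's theorem and its refinements [6,9]. We need upper bounds on short intervals, and lower bounds at every point of an interval. For the lower bounds we borrow two classical ideas: nonlinear phases produce flat Fourier sums (see Littlewood [10]), and Möbius inversion recovers a sine from sawtooth functions (Davenport [4]).

Section 2 proves the general error bound, and Section 3 improves it for one and two knapsack constraints. Section 4 constructs the examples, from which Section 5 derives the lower bounds. Section 6 collects some conclusions. The letter $C$ denotes positive absolute constants which may change from line to line. Numbered constants are fixed.

## 2 A general error bound

Let $\psi(z)$ be $z$ minus a nearest integer. At half-integers either value $\pm\frac12$ is permitted. Elsewhere we have

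$$
\psi(z)=\sum_{\nu\ge1}\frac{(-1)^{\nu+1}}{\pi\nu}\sin(2\pi\nu z), \tag{2.1}
$$

with uniformly bounded partial sums. A rounding $\check y$ of $y(t)$ satisfies $\check y_j-y_j(t)=-\psi(\hat y_j+t\eta_j)$.

Write $\mathrm e(z):=\exp(2\pi\mathrm iz)$. By a theorem of Vaaler [16], for every $R\in\mathbb N$ there are coefficients with $|\gamma_\nu|\le1/|\nu|$ and $|\gamma'_\nu|\le1/(2R+2)$ such that

$$
\Big|\psi(z)-\sum_{1\le|\nu|\le R}\gamma_\nu\,\mathrm e(\nu z)\Big|\le\sum_{|\nu|\le R}\gamma'_\nu\,\mathrm e(\nu z),\qquad z\in\mathbb R. \tag{2.2}
$$

By continuity, this covers both values of $\psi$ at half-integers.

**Lemma 2.1** *Let $a_j,\theta_j,\eta_j$ be finitely many real numbers with $\sum_j|a_j|\le1$ and $\sum_{j:\,\eta_j\in[k,k+1)}|a_j|\le\sigma$ for all $k\in\mathbb Z$. For every $\tau\in(0,\frac12]$ there is a continuous function $\Phi\ge0$ with*

$$
\Big|\sum_ja_j\psi(\theta_j+t\eta_j)\Big|\le\frac\tau8+\Phi(t)\ \ \text{for all }t,\qquad
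\frac1\tau\int_\tau^{2\tau}\Phi(t)^2\,dt\le\frac{C\sigma}{\tau}.
$$

*Proof* Put $R:=\lceil4/\tau\rceil$ and $S_\nu(t):=\sum_ja_j\,\mathrm e(\nu(\theta_j+t\eta_j))$. Define $S'_\nu$ in the same way with $|a_j|$ in place of $a_j$. By (2.2), the first inequality holds for

$$
\Phi:=\sum_{1\le|\nu|\le R}\frac{|S_\nu|+|S'_\nu|}{|\nu|}.
$$

A translated and dilated Fejér kernel gives a function $w\ge0$ with $w\ge1$ on $[\tau,2\tau]$ whose Fourier transform is bounded by $C\tau$ and vanishes outside $[-1/\tau,1/\tau]$. Expanding $\int w|S_\nu|^2$ yields

$$
\frac1\tau\int_\tau^{2\tau}|S_\nu|^2\,dt\le C\sum_{j,l:\ |\eta_j-\eta_l|\le1/(|\nu|\tau)}|a_j||a_l|\le C\sigma\Big(1+\frac1{|\nu|\tau}\Big).
$$

The same estimate holds for $S'_\nu$. By the triangle inequality in $L^2$, the root mean square of $\Phi$ on $[\tau,2\tau]$ is at most

$$
C\sqrt\sigma\sum_{\nu=1}^R\big(\nu^{-1}+\tau^{-1/2}\nu^{-3/2}\big)\le C\sqrt{\sigma/\tau}.\qquad\square
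$$

Put $\beta_0:=d$, and let $\sigma>0$ satisfy

$$
\sum_{j:\,u_j=k}|\beta_{ij}|\le\sigma\|\beta_i\|_1,\qquad k\in\mathbb N,\quad i=0,\dots,p. \tag{2.3}
$$

Such a number can be read off from the problem data.

**Theorem 2.2** *There is an absolute constant $C_1$ such that, with $\tau:=C_1(p\sigma)^{1/3}$, the best feasible rounding on the segment has error at most $\min\{1,2\tau\}E$.*

*If $\tau\le\frac12$, then for at least half of the parameters $t\in[\tau,2\tau]$, in the sense of Lebesgue measure, all roundings of $(x(t),y(t))$ are feasible and have objective value at least $\hat v-2\tau E$.*

*Proof* It suffices to show the second assertion. At a vertex, at most $p$ of the variables $y_j$ lie strictly between their bounds, since otherwise they could be moved in both directions within the kernel of $B$. Thus, apart from at most $2p$ exceptional indices, either $y_j(t)$ is a constant integer or $\eta_j=\pm u_j$.

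Fix $i\in\{0,\dots,p\}$ with $\beta_i\ne0$, and let $\check y$ be a rounding of $y(t)$. By (2.3), the exceptional indices contribute at most $p\sigma\|\beta_i\|_1$ to $|\beta_i^T(\check y-y(t))|$. For $C_1\ge2$ we have $p\sigma\le\tau/8$. Apply Lemma 2.1 to the other indices with $\eta_j\neq0$, taking $a_j=\beta_{ij}/\|\beta_i\|_1$. This gives a function $\Phi_i$ with

$$
|\beta_i^T(\check y-y(t))|\le\big(\tau/4+\Phi_i(t)\big)\|\beta_i\|_1 .
$$

By Chebyshev's inequality, the proportion of $t\in[\tau,2\tau]$ for which some $\Phi_i(t)$ exceeds $\tau/4$ is at most $C(p+1)\sigma/\tau^3$. This is at most $\frac12$ for large $C_1$. For all remaining $t$,

$$
|\beta_i^T(\check y-y(t))|\le\tfrac\tau2\|\beta_i\|_1,\qquad i=0,\dots,p.
$$

Feasibility follows from (1.1) and $t\ge\tau$. The objective value is at least $\hat v-t(\hat v-\tilde v)-\tau\|d\|_1/2\ge\hat v-2\tau E$. $\square$

**Remark 2.3** A uniformly random $t\in[\tau,2\tau]$ succeeds with probability at least $\frac12$, so the guarantee does not require enumerating switching points.

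The bounds $u$ and the vertex property served only to control $\eta$. Both may be dropped if (2.3) is replaced by the corresponding condition for the index sets $\{j\mid\eta_j\in[k,k+1)\}$, $k\in\mathbb Z$, with constant integer coordinates omitted. There are then no exceptional indices in the proof.

## 3 Error bounds for knapsack problems

On $\mathcal K(m,U,p)$ we may take $\sigma=2/U$. Theorem 2.2 and (1.2) bound the error of the best rounding by

$$
Cm\min\{1,(p/U)^{1/3}\}. \tag{3.1}
$$

For $p\le2$ more is true. To see this, we arrange roundings in a *chain*. Start with a rounding of $\hat y$, let $t$ increase, and perform simultaneous switches one coordinate at a time. Every member of the chain is a rounding of a point of the segment. Each step changes one coordinate $j$ by $\operatorname{sign}\eta_j$, and the last member is feasible.

### 3.1 Monotone segments

**Proposition 3.1** *Consider a problem in $\mathcal K(m,U,p)$ and the segment from $\hat y$ to any $y'\in T$ with $y'\le\hat y$. Some feasible rounding on this segment has error at most $3p$.*

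*Proof* The first member of the chain has $\ell_1$-distance at most $p/2$ from $\hat y$. It violates each constraint by at most $p$, and its value is at least $\hat v-p$. Each step lowers every left-hand side by at least $1$ and the objective value by at most $2$. A feasible point is reached after at most $p$ steps. $\square$

For $p=1$, both $\hat y$ and $\tilde y$ arise by greedy filling in the same order. Hence $\tilde y\le\hat y$, and the error is at most $3$.

**Remark 3.2** The second method of [11], FRA-ROPR, uses a projection $y'$ of $\hat y$ onto $T$ as its endpoint. For the Euclidean projection we have $y'\le\hat y$, because the componentwise minimum of $y'$ and $\hat y$ lies in $T$ and is at least as close to $\hat y$. On $\mathcal K(m,U,p)$ the best rounding on that segment therefore has error at most $3p$, for every $p$.

### 3.2 Two constraints

With two constraints, the segment is either simple or the constraints are nearly proportional along it. In the latter case it suffices to control one of them.

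**Proposition 3.3** *On $\mathcal K(m,U,2)$ the best feasible rounding has error at most $Cm/\sqrt U$.*

*Proof* Let $\hat\lambda,\tilde\lambda\ge0$ be optimal multipliers of the knapsack constraints in the two linear problems. Put $\hat\rho:=d-B^T\hat\lambda$, $\tilde\rho:=d-B^T\tilde\lambda$ and $\delta:=\tilde\lambda-\hat\lambda$, and let $w_j$ be the $j$th column of $B$.

The set $J:=\{j\mid\hat y_j\in\{0,u_j\}\}$ omits at most two indices. By uniqueness and strict complementarity [14, Sec. 7.9], we may assume that $\hat\rho_j\ne0$ exactly for $j\in J$. Since $b\ge r>0$, some $\hat y_j$ is positive. For this index $\hat\lambda^Tw_j\le d_j$, so $\|\hat\lambda\|_1\le2$.

Optimality gives $\hat\rho_j\eta_j\le0\le\tilde\rho_j\eta_j$ for all $j$. Complementarity gives $\hat\lambda^TB\eta\le-\hat\lambda^Tr$ and $\tilde\lambda^TB\eta\ge-\tilde\lambda^Tr$. Consequently,

$$
(\delta^Tw_j)\eta_j\le0\ \text{ for all }j,\qquad
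\sum_j|\delta^Tw_j||\eta_j|\le\delta^Tr,\qquad
\sum_j|\hat\rho_j\eta_j|\le\hat v-\tilde v\le2m. \tag{3.2}
$$

If $\delta=0$, then $\eta_j=0$ for $j\in J$, and every rounding is within $\ell_1$-distance $1$ of $y(t)$. The choice $t=\min\{1,4/m\}$ gives a feasible point with error at most $10$.

Let $\delta\neq0$. As $\delta^Tr\ge0$, after exchanging the constraints and rescaling $\delta$ by a positive factor we may assume $\delta=(-\kappa,1)^T$ with $\kappa\le2$. If $\kappa<\frac12$, then all $\delta^Tw_j$ are positive, so $\eta\le0$ and Proposition 3.1 applies. It remains to treat $\kappa\in[\frac12,2]$. Here $\hat\lambda_1>0$, so the first constraint is active at $\hat y$ and

$$
\beta_1^T\eta\le-r_1\le-m/2. \tag{3.3}
$$

A nearest integer to $z\ge0$ lies in $[0,2z]$. Hence each rounding $\check y$ of $y(t)$ can be written as

$$
\check y_j-\hat y_j=\theta_j\eta_j+\varepsilon_j,\qquad \theta_j\in[0,2t],\quad\|\varepsilon\|_1\le1,\quad\varepsilon_j=0\text{ for }j\in J.
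$$

Put $\Delta:=B(\check y-\hat y)$. From (3.2), $\delta^Tr\le m$ and $|\delta^Tw_j|\le3$ we obtain

$$
-2tm-3\le\Delta_2-\kappa\Delta_1\le3,\qquad \hat v-d^T\check y\le-\hat\lambda^T\Delta+4tm .
$$

If $\Delta_1\in[-8,-6]$, then $\Delta\le0$. In that case $\check y$ is feasible, with error at most $38+8tm$.

We find such a rounding with $t\le2\tau$, where $\tau:=24/\sqrt U$. We may assume $2\tau\le1$, since otherwise (1.2) suffices. As in the proof of Theorem 2.2, there are at most four exceptional indices. By (3.3), for almost all $t$ the current member of the chain satisfies

$$
\Delta_1\le-\frac{tm}2+4+\sum_{k\ge1}a_k\psi(kt)
$$

with coefficients $|a_k|\le2m/U$ that do not depend on $t$.

Average this inequality against the symmetric triangular density on $[0,2\tau]$. Its Fourier transform at $\omega$ has modulus at most $(\pi\omega\tau)^{-2}$. By (2.1), the average of $\psi(kt)$ has modulus at most $\min\{1,(k\tau)^{-2}\}$, and these numbers sum to at most $2/\tau$. The average of $\Delta_1$ is thus at most

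$$
-\frac{\tau m}2+4+\frac{4m}{U\tau}<-6,
$$

where we used $m/\sqrt U\ge1$. The chain starts with $|\Delta_1|\le2$, and each step changes $\Delta_1$ by at most $2$. It therefore visits $[-8,-6]$ at some $t\le2\tau$. $\square$

## 4 The main construction

We call a Lipschitz function $a:[0,1]\to[\frac54,\frac74]$ a *profile* and define

$$
I_a(s):=\int_0^1a(z)\psi(sz)\,dz,\qquad s>0 .
$$

We first build knapsack problems whose constraint violations follow prescribed functions $I_a$. Then we choose the profiles so that some constraint remains violated for as long as possible.

### 4.1 From profiles to knapsack problems

Let $72\le U\le m$, and put $N:=\lfloor U/2\rfloor$ and $\mu:=\lfloor m/U\rfloor$. Then $m/6\le\mu N\le m/2$.

**Lemma 4.1** *Let $p\ge2$, and let $a_1,\dots,a_{p-1}$ be profiles with Lipschitz constant $\Lambda$. There is a problem in $\mathcal K(m,U,p)$ with rational data such that, for all $s\in[0,N]$, every rounding $\check y$ of $y(s/N)$ has the following properties.*

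*a) The point $\check y$ is feasible if and only if it satisfies the first $p-1$ constraints. It is infeasible for $s<\frac12$.*

*b) For $s\ge\frac12$ and $i<p$,*
$$
\big|\beta_i^T\check y-b_i-\mu N I_{a_i}(s)\big|\le\mu(\Lambda+15s).
$$

*c) If $\check y$ is feasible, its error is at least*
$$
\max\Big\{b_1-\beta_1^T\check y,\ \frac{m(s-1)}{24N}\Big\}-2 .
$$

*Proof* Let $a_{ik}$ be a multiple of $1/(4N)$ nearest to $a_i(k/N)$, and put

$$
m_0:=m-\mu N-1,\qquad\kappa:=\frac{m_0}{4\mu N^2},\qquad
\omega_i:=\sum_{k=1}^N\frac{2k-1}{N^2}\,a_{ik}-6\kappa .
$$

We use three types of items.

| Type | Number | Profit | Weight in row $i<p$ | Weight in row $p$ | $\hat y_j$ | $\tilde y_j$ |
|---|---|---|---|---|---|---|
| leaving, with bound $k=1,\dots,N$ | $\mu$ for each $k$ | $a_{1k}+\kappa$ | $a_{ik}$ | $a_{1k}+2\kappa$ | $k$ | $0$ |
| idle | $m_0$ | $1$ | $3/2$ | $2$ | $0$ | $0$ |
| entering | $1$ | $\omega_1$ | $\omega_i$ | $\omega_1$ | $3/4$ | $3/4+(\mu N^2-1)/2$ |

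The entering item has bound $\mu N^2$. The idle items receive any positive integer bounds such that no value occurs more than $\mu$ times in total. Since $m/3\le m_0\le m$ and $\kappa\le3/(2N)\le1/24$, all coefficients lie in $[1,2]$.

Put $b:=B\hat y$. We claim that $B\tilde y=b-r$, or equivalently that $\sum_j\beta_{ij}(\eta_j+\frac12)=0$ for all $i$. For $i<p$ this sum is

$$
-\mu\sum_{k=1}^N a_{ik}\big(k-\tfrac12\big)+\frac{3m_0}4+\omega_i\frac{\mu N^2}2=0 .
$$

The sum for row $p$ differs from that for row $1$ by $-\kappa\mu N^2+m_0/4=0$. This proves the claim.

For every $y$ we now have

$$
d^T(\hat y-y)=(b_1-\beta_1^Ty)+\kappa\sum_{\text{leaving}}(u_j-y_j)+\frac12\sum_{\text{idle}}y_j, \tag{4.1}
$$

$$
d^T(\tilde y-y)=(b_p-r_p-\beta_p^Ty)+\kappa\sum_{\text{leaving}}y_j+\sum_{\text{idle}}y_j .
$$

These identities show that $\hat y$ and $\tilde y$ are the unique optimal points of the two linear problems. The instance thus belongs to $\mathcal K(m,U,p)$.

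For a), the idle entries of $\check y$ vanish, so

$$
(\beta_p^T\check y-b_p)-(\beta_1^T\check y-b_1)=2\kappa\sum_{\text{leaving}}(\check y_j-u_j)\le0 .
$$

If $s<\frac12$, all leaving items are rounded to their upper bounds, and the entering item is rounded to at least $1$. Every constraint is then violated.

For b), put $t=s/N$. Since $By(t)=b-tr$, we have

$$
\beta_i^T\check y-b_i=\beta_i^T(\check y-y(t))-tr_i,\qquad 0\le tr_i\le6\mu s .
$$

The entering item contributes at most $1\le2\mu s$ in modulus. Each of the $\mu$ families of leaving items contributes $\sum_ka_{ik}\psi(sk/N)$. Replacing $a_{ik}$ by $a_i(k/N)$ changes this sum by at most $1/16\le s$.

The resulting sum differs from $NI_{a_i}(s)$ by at most the total variation of $a_i(z)\psi(sz)$ on $[0,1]$. For any choice at the jumps, $\psi(sz)$ has variation at most $2s+\frac12\le3s$. The product therefore has variation at most $\Lambda+6s$. Adding these bounds gives b).

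For c), rounding $\hat y$ down shows $v\ge\hat v-2$. All terms on the right of (4.1) are nonnegative at a feasible $\check y$. For $s\ge1$ the second term is at least

$$
\kappa\mu\sum_{k=1}^N\Big(\frac{sk}N-\frac12\Big)\ge\frac{m_0(s-1)}{8N}\ge\frac{m(s-1)}{24N}.\qquad\square
$$

### 4.2 Oscillating profiles

The continuous function $\psi^2/2$ is an antiderivative of $\psi$. For an affine profile with slope $a'$, integration by parts gives

$$
I_a(s)=\frac{a(1)\psi(s)^2-a'M(s)}{2s},\qquad M(s):=\frac1s\int_0^s\psi(z)^2\,dz. \tag{4.2}
$$

The mean of $\psi^2$ between consecutive multiples of $\frac12$ is $\frac1{12}$, so $\frac1{24}\le M(s)\le\frac14$ for $s\ge\frac12$. In particular, the profile $a_0(z):=\frac{13}8-\frac z4$ satisfies

$$
I_{a_0}(s)\ge\frac1{192s},\qquad s\ge\tfrac12. \tag{4.3}
$$

One profile thus stays above a multiple of $1/H$ on $[\frac12,H]$. We shall show that the maximum over $q\ge2$ profiles can stay above a multiple of $\sqrt{q/H}$. The idea is to prescribe oscillating functions which take turns at being positive, and then to invert the transform $a\mapsto I_a$ approximately.

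We use two standard facts.

- *Van der Corput's lemma* [15, Ch. VIII, §1.2]. On a compact interval, $|\int F\exp(\mathrm i\varphi)|\le C\lambda^{-1/k}(\sup|F|+\int|F'|)$ for smooth $F$ and smooth real $\varphi$ with $|\varphi^{(k)}|\ge\lambda$. Here either $k=2$, or $k=1$ and $\varphi'$ is monotone.
- *Bernstein's inequality* [2, Ch. 11]. If $V$ is the Fourier transform of an integrable function supported in $[-L,L]$, then $\sup|V'|\le2\pi L\sup|V|$.

**Lemma 4.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $S\ge4$, $Q\in\mathbb N$ and $Z:=C_0\sqrt S$. There are functions $g_1,\dots,g_{2Q}:[0,Z]\to[-C_0,C_0]$ with Lipschitz constant $C_0QS$ such that $J_i(\xi):=\int_0^Zg_i(z)\psi(\xi z)\,dz$ satisfies*

$$
\max_iJ_i(\xi)\ge\tfrac14S^{-1/4}\quad\text{for }2\le\xi\le QS/2,\qquad
J_1(\xi)\ge-4/\xi\quad\text{for }0<\xi\le2 .
$$

*Proof* **Step 1: the target functions.** Choose a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[1,2S]$, equals $1$ on $[2,S]$, and satisfies $|\chi'(\xi)|\le C/\xi$ and $|\chi''(\xi)|\le C/\xi^2$ for $\xi>0$. Define

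$$
G_\pm(\xi):=\chi(\xi)\,\xi^{-1/4}\Big(\pm\cos(\xi^{3/2})-\tfrac12\cos(2\xi^{3/2})\Big),
$$

extended by zero to $\xi\le0$. Since $|\cos\theta|-\frac12\cos2\theta=\frac12+|\cos\theta|-\cos^2\theta\ge\frac12$, we have

$$
|G_\pm(\xi)|\le\tfrac32\xi^{-1/4}\ \ (\xi>0),\qquad
\max\{G_+(\xi),G_-(\xi)\}\ge\tfrac12\xi^{-1/4}\ \ (2\le\xi\le S). \tag{4.4}
$$

**Step 2: their Fourier transforms.** We claim that

$$
\Big|\int G_\pm(\xi)\,\mathrm e(z\xi)\,d\xi\Big|\le
\begin{cases}C&\text{for all }z,\\ Cz^{-2}&\text{for }|z|\ge2\sqrt S.\end{cases} \tag{4.5}
$$

It suffices to consider $\int F\exp(\mathrm i\varphi)$ with $F=\chi\xi^{-1/4}$ and $\varphi=\nu\xi^{3/2}+2\pi z\xi$, where $\nu\in\{\pm1,\pm2\}$.

On $[2^j,2^{j+1}]$, $j\ge0$, we have $\sup|F|+\int|F'|\le C2^{-j/4}$ and $|\varphi''|\ge2^{-j/2}/C$. Each such interval therefore contributes at most $C$. For fixed $z$, the monotone function $\varphi'=\frac32\nu\xi^{1/2}+2\pi z$ satisfies $|\varphi'|\ge2^{j/2}/C$ on all but an absolutely bounded number of these intervals. The contribution is then at most $C2^{-3j/4}$. Summation proves the first bound.

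For $|z|\ge2\sqrt S$ we have $|\varphi'|\ge|z|\ge1$ on $[1,2S]$. Two integrations by parts bound the integral by

$$
\frac C{z^2}\int_1^{2S}\big(|F''|+|F'\varphi''|+|F\varphi'''|+|F||\varphi''|^2\big)\,d\xi\le\frac C{z^2}\int_1^\infty\xi^{-5/4}\,d\xi .
$$

This proves (4.5).

Now let $G$ be one of the $2Q$ functions $G_\pm(\,\cdot-lS/2)$, $l=0,\dots,Q-1$. Its support lies in $[1,(l+4)S/2]\subseteq[1,2QS]$. Put

$$
V(z):=4\int_0^\infty G(\xi)\sin(2\pi z\xi)\,d\xi .
$$

Translation preserves the modulus of the Fourier transform, so $V$ obeys the bounds (4.5). Bernstein's inequality gives $|V'|\le CQS$. Fourier inversion gives $\int_0^\infty V(z)\sin(2\pi z\xi)\,dz=G(\xi)$ for $\xi>0$.

**Step 3: from sines to sawtooth functions.** Let $\alpha(\nu):=(-1)^{\nu+1}$, and let $\alpha^*$ be its inverse under Dirichlet convolution. The Dirichlet series of $\alpha^*$ is $1/((1-2^{1-w})\zeta(w))$, which converges absolutely for $w>1$. Hence there is an absolute integer $R\ge2$ with

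$$
\zeta(\tfrac54)\sum_{k>R}|\alpha^*(k)|\,k^{-5/4}\le\tfrac1{12}. \tag{4.6}
$$

Define

$$
g(z):=\pi\sum_{k=1}^R\frac{\alpha^*(k)}{k^2}\,V(z/k).
$$

Then $|g|\le C$, $|g'|\le CQS$, and $|g(z)|\le Cz^{-2}$ for $z\ge2R\sqrt S$. We fix $C_0\ge2R$ so large that $g$ has the asserted bound and Lipschitz constant, and that

$$
\int_Z^\infty|g(z)|\,dz\le\tfrac18S^{-1/4}. \tag{4.7}
$$

By (2.1) and dominated convergence, for $\xi>0$ we have

$$
\int_0^\infty g(z)\psi(\xi z)\,dz
=\sum_{k\le R}\sum_{\nu\ge1}\frac{\alpha^*(k)\alpha(\nu)}{k\nu}G(k\nu\xi)
=G(\xi)-\sum_{k>R}\sum_{\nu\ge1}\frac{\alpha^*(k)\alpha(\nu)}{k\nu}G(k\nu\xi).
$$

Both double sums have only finitely many nonzero terms. For $l=0$, the last one has modulus at most $\frac18\xi^{-1/4}$, by (4.4) and (4.6). For $l\ge1$ and $\xi\ge(l+1)S/2$ it vanishes, because $k\nu\xi\ge3\xi\ge(l+4)S/2$.

**Step 4: conclusion.** Let $g_1,\dots,g_{2Q}$ be the functions $g$ obtained in this way, with $g_1$ belonging to $l=0$. Use the pair with $l=0$ on $[2,S]$, and the pair with index $l\ge1$ on $[(l+1)S/2,(l+2)S/2]$. These intervals cover $[2,QS/2]$. On each of them, (4.4), (4.7) and Step 3 give

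$$
\max_iJ_i(\xi)\ge\big(\tfrac12-\tfrac18-\tfrac18\big)S^{-1/4}.
$$

For $0<\xi\le2$ they give $|J_1(\xi)|\le(\frac32+\frac18+\frac18)\xi^{-1/4}\le4/\xi$. $\square$

Adding these functions to the profile $a_0$ also covers the small parameters.

**Proposition 4.3** *There is an absolute constant $C_2\geq 1$ such that for all integers $q\ge2$ and all $H\ge C_2q$ there are profiles $a_1,\dots,a_q$ with Lipschitz constant $H$ and*

$$
\max_iI_{a_i}(s)\ge\frac1{C_2}\sqrt{\frac qH},\qquad\tfrac12\le s\le H .
$$

*Proof* Put $Q:=\lfloor q/2\rfloor$, and define $S$ by $H=C_0QS^{3/2}/2$. Then $S\ge4$ if $C_2\ge2C_0$, and $H=ZQS/2$ in the notation of Lemma 4.2. With $\varepsilon:=1/(1536\,C_0)$ set

$$
a_i(z):=a_0(z)+\varepsilon g_i(Zz),\qquad i=1,\dots,2Q .
$$

For odd $q$ also put $a_q:=a_0$. These functions take values in $[\frac54,\frac74]$ and have Lipschitz constant $\frac14+2\varepsilon C_0H\le H$. By (4.3), for $i\le2Q$ and $s\ge\frac12$,

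$$
I_{a_i}(s)\ge\frac1{192s}+\frac\varepsilon ZJ_i(s/Z).
$$

For $s\le2Z$ and $i=1$, the right-hand side is at least $1/(384s)\ge1/(768Z)$. For $2Z\le s\le H$, its maximum over $i$ is at least $\varepsilon S^{-1/4}/(4Z)$. Both bounds are at least $S^{-3/4}/C$. The assertion follows from $S^{-3/4}=\sqrt{C_0Q/(2H)}$ and $Q\ge q/3$. $\square$

## 5 Sharpness of the error bounds

Let $W(m,U,p)$ be the supremum, over $\mathcal K(m,U,p)$, of the error of the best feasible rounding on the segment from $\hat y$ to $\tilde y$. We can now state the main result.

**Theorem 5.1** *There is an absolute constant $U_0$ such that for all integers $m\ge U\ge U_0$ we have*

$$
W(m,U,1)\le3,\qquad W(m,U,2)=\Theta\Big(\frac m{\sqrt U}\Big),
$$

$$
W(m,U,p)=\Theta\Big(m\min\Big\{1,\Big(\frac pU\Big)^{1/3}\Big\}\Big)\quad\text{for all }p\ge3 .
$$

*All implied constants are absolute.*

*Proof* The upper bounds were shown in Section 3.

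For $p=2$, apply Lemma 4.1 to the profile $a_0$. By (4.3), for $\frac12\le s\le\sqrt N/60$ every rounding satisfies

$$
\beta_1^T\check y-b_1\ge\mu\Big(\frac N{192s}-16s\Big)>0 .
$$

Together with Lemma 4.1a), this shows that all feasible roundings have $s>\sqrt N/60$. For large $U_0$, Lemma 4.1c) gives an error of at least $m/(C\sqrt U)$. The additive constant is absorbed because $m/\sqrt U\ge\sqrt{U_0}$.

For $p\ge3$ put

$$
q:=\min\Big\{p-1,\Big\lfloor\frac N{17C_2^{5/2}}\Big\rfloor\Big\},\qquad H:=\Big(\frac{N\sqrt q}{17C_2}\Big)^{2/3}.
$$

Then $H\ge C_2q$, and $q\ge2$ for large $U_0$. Apply Lemma 4.1 to the profiles of Proposition 4.3, repeating one of them if $q<p-1$. For $\frac12\le s\le H$, every rounding violates some constraint by at least

$$
\mu\Big(\frac N{C_2}\sqrt{\frac qH}-16H\Big)=\mu H>0 .
$$

All feasible roundings therefore have $s>H$, and their error is at least $m(H-1)/(24N)-2$. For large $U_0$ the number $H$ is large, and $m\ge N$, so this is at least $mH/(CN)$. Finally,

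$$
H/N\ge(q/N)^{1/3}/C\ge\min\{1,(p/U)^{1/3}\}/C .\qquad\square
$$

These examples admit $\sigma=2/U$ and have $E\le3m$. For every $p\ge3$, the factor $\min\{1,(p\sigma)^{1/3}\}$ in Theorem 2.2 is thus optimal up to an absolute constant.

We turn to the stopping rule. The procedure in [11, Sec. 4] increases $t$ and stops at the first feasible rounding, on the grounds that for a linear objective function this rounding is also the best one. This need not be so, and the rule can forfeit the entire gain.

**Theorem 5.2** *There is an absolute constant $U_1$ such that for all integers $m\ge U\ge U_1$ and $p\ge3$, the worst-case error of the first feasible rounding on $\mathcal K(m,U,p)$ is $\Theta(m)$, however ties are broken. The same holds for FRA-ROR without post processing.*

*Proof* The upper bound is (1.2). For the lower bound, apply Lemma 4.1 to

$$
a_1(z):=\tfrac54+\tfrac z2,\qquad a_2(z)=\dots=a_{p-1}(z):=\tfrac54+\tfrac z{100}.
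$$

We have $\psi(s)^2\ge\frac1{100}$ on $[\frac12,\frac9{10}]$ and $\psi(s)^2\le\frac1{100}$ on $[\frac9{10},1]$. Formula (4.2) gives

$$
I_{a_2}\ge\tfrac1{200}\ \text{ on }[\tfrac12,\tfrac9{10}],\qquad
I_{a_1}\le-\tfrac1{600}\ \text{ on }[\tfrac9{10},1],\qquad
I_{a_2}(1)=-\tfrac1{2400}.
$$

For $s\le1$ the bound in Lemma 4.1b) is at most $16\mu$. If $N>38400$, no rounding with $s\le\frac9{10}$ is feasible, whereas all roundings with $s=1$ are feasible. The search thus stops at some $s\in[\frac9{10},1]$. By Lemma 4.1b) and c), its error is at least $\mu(N/600-16)-2\ge m/C$.

The assertion on FRA-ROR follows from Lemma 4.1c) with $s=N$. $\square$

## 6 Conclusions

For mixed-integer linear problems with bounded integer variables, post processing improves the error bound of FRA-ROR by a factor of order $\min\{1,(p\sigma)^{1/3}\}$, and for $p\ge3$ no better order holds in general. The much larger gain observed for a single knapsack constraint reflects the monotonicity of the segment. With distinct bounds and coefficients in $[1,2]$, the worst-case error grows from a constant to order $m^{1/2}$ when a second constraint is added, and to order $m^{2/3}$ with a third.

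Two practical consequences follow. The search should continue beyond the first feasible rounding, since otherwise the guarantee is lost. The endpoint also matters: on our knapsack class, the best rounding on the segment of FRA-ROPR with the Euclidean norm has error at most $3p$. We have not treated nonlinear constraints, and it remains open which assumptions on them allow a comparable guarantee.
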